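# Learning k-variable pattern languages from arbitrary examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a standard complexity assumption, pattern languages cannot be PAC learnt in polynomial time. Kearns and Pitt showed in 1989 that patterns with a fixed number $k$ of variables can, provided that the words substituted for different variables are drawn independently.

Is independence needed? We show that it is not. For every $k$, finite unions of $k$-variable pattern languages, erasing or not, are learnable in polynomial time with polynomially many mistakes on any sequence of examples. They are therefore PAC learnable under every distribution, and they are also exactly learnable from equivalence queries. Such a mistake bound was known for unions of constantly many one-variable patterns.

After recalling the learning models, we give an algorithm that writes a few examples one above the other and factorises the resulting word of columns. We then prove its convergence. The defect theorem for free monoids shows that $k+1$ examples at a time are enough, however long the patterns are.

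## 1 Presentation

A pattern, such as $x\,a\,y\,b\,x\,y$, is a word made of letters and variables. Its language consists of the words obtained by replacing each variable with a word. Angluin [1] introduced these languages and proved that they can be identified in the limit from positive examples. An *efficient* learner meets two difficulties:

1. Matching a word against a pattern is NP-complete [1]. Schapire [19] showed that patterns are not PAC learnable in polynomial time, whatever the form of the hypotheses, unless NP has polynomial-size circuits.
2. An example does not show which of its letters come from the pattern and which come from a variable.

Fixing the number $k$ of variables removes the first difficulty. The second remains, because a variable may occur any number of times. For instance, $a^n$ is an instance of exponentially many one-variable patterns.

Kearns and Pitt [10] overcame it under a probabilistic assumption. For each $k$, they learn a $k$-variable pattern in polynomial time in Valiant's model [21], with a union of $k$-variable patterns as hypothesis. Their negative examples may follow any distribution, but the substitutions that produce the positive examples must follow a product distribution. To our knowledge, the case of arbitrary distributions has been open since then, already for a single pattern with two variables.

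Other results restrict the patterns or weaken the goal. Goldman and Kwek [8] obtain a polynomial mistake bound for unions of constantly many *one-variable* patterns. They also treat constantly many patterns whose substitutions have fixed lengths. Miyano, Shinohara and Shinohara [17] obtain PAC learners when the number of variable *occurrences* is bounded. The learners in the limit of Lange and Wiehagen [13] and of Lange [12] have polynomial update time, which does not bound the number of mistakes.

We settle the question for every $k$, with no assumption on the examples, and for any number of patterns. If the target is a union of $s$ patterns and the examples have length at most $n$, our first algorithm has mistake bound and time per example $(sn)^{O(k^2)}$. Its hypotheses are unions of $k$-variable patterns, like those of Kearns and Pitt. A weighted variant makes only $O(k^3sn^k\log(sn))$ mistakes. These bounds depend neither on the size of the alphabet nor on the length of the patterns.

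**Sections 2, 3.** We recall the learning models and define the class to be learnt.

**Sections 4, 5.** We group the positive examples by *layout*, that is by pattern and by lengths of the substituted words. To examples with a common layout we attach a free monoid, whose basis yields a specialisation of the target pattern.

**Sections 6, 7.** We present the algorithm, which knows neither the layouts nor the substitutions. We illustrate it on an example and prove its mistake bound.

**Section 8.** We derive PAC learning under every distribution. We then reduce the number of mistakes, allow wrong labels, and allow side conditions on the variables.

**Section 9.** We show that single patterns cannot serve as hypotheses in the mistake bound model. We also show that, under a standard assumption, the degree of the polynomial must depend on $k$.

**In the conclusion,** we state what remains open.

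## 2 Learning from mistakes: a brief reminder

Let $\Sigma$ be a finite nonempty alphabet. Letters are compared in unit time, and logarithms are in base 2.

**Definition 1 (Littlestone [14]).** An *on-line learner* for an unknown language $L\subseteq\Sigma^*$ works in rounds. In each round it receives a word $w$, predicts whether $w\in L$, and is then told the answer. Its *hypothesis* is the set of words that it would currently accept. A mistake is a *false negative* when $w\in L$ and a *false positive* otherwise.

The words are chosen by an adversary. Throughout the paper, $n\ge2$ is an upper bound on the length of the words received so far. The learner is not told $n$. Some measure of size has to appear in the bounds, since one-variable patterns already have infinite VC-dimension [16].

We shall also consider two other models.

- With *equivalence queries* [2], the learner shows its hypothesis and either receives a word on which it is wrong, or is told that it is exact. A mistake bound that grows with $n$ does not by itself ensure that this dialogue ends, so we shall prove termination separately.
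- In *PAC learning* [21], the learner receives independent labelled examples from an unknown distribution on words of length at most $n$. With probability at least $1-\delta$, it must output a hypothesis whose error under that distribution is at most $\varepsilon$.

## 3 Patterns and the $\mathcal U_k$ class

A *pattern* $\pi$ is a possibly empty word over $\Sigma$ and a disjoint set of variables. We write $\operatorname{var}(\pi)$ for the set of variables that occur in it. Fix $k\ge1$. The pattern is a *$k$-variable pattern* when $|\operatorname{var}(\pi)|\le k$. We identify patterns that differ by a renaming of variables.

A map defined on variables is always extended to a morphism that fixes the letters of $\Sigma$. A *substitution* for $\pi$ is a map $h:\operatorname{var}(\pi)\to\Sigma^+$, and
$$L(\pi)=\{h(\pi)\mid h\text{ is a substitution for }\pi\}.$$

**Definition 2.** The class $\mathcal U_k$ consists of the languages $L(\Pi)=\bigcup_{\pi\in\Pi}L(\pi)$, where $\Pi$ is a finite set of $k$-variable patterns. We let $s\ge1$ be an upper bound on $|\Pi|$. The learner knows $k$ but not $s$.

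The *erasing* language of $\pi$ [20] also allows $h(x)$ to be empty. It is the union of the languages $L(\pi')$, where $\pi'$ is obtained by deleting some of the variables from $\pi$. A union of $s$ erasing $k$-variable pattern languages is thus a member of $\mathcal U_k$ given by at most $2^ks$ patterns. Our upper bounds for $\mathcal U_k$ therefore apply to the erasing case, with $2^ks$ in place of $s$.

For a $k$-variable pattern $\pi$ and $|w|\le n$, one decides whether $w\in L(\pi)$ in time $O(n^{k+1})$. One rejects if $|\pi|>|w|$, and otherwise tries each of the at most $n^k$ choices of lengths for the variables.

## 4 Layouts and stacks

### 4.1 The layout of an example

**Definition 3.** A *layout* is a pair $(\pi,\ell)$, where $\pi$ is a $k$-variable pattern and $\ell$ maps $\operatorname{var}(\pi)$ to positive integers. A substitution $h$ for $\pi$ *has this layout* when $|h(x)|=\ell(x)$ for all $x\in\operatorname{var}(\pi)$.

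All the words produced with a given layout have the same length. If this length is at most $n$, then so is each $\ell(x)$. Hence:

**Proposition 1.** The words of $L(\Pi)$ of length at most $n$ are produced with at most $sn^k$ layouts $(\pi,\ell)$ with $\pi\in\Pi$.

### 4.2 Stacking words of equal length

Let $\Gamma_t=\Sigma^t$ be the alphabet of columns of height $t$. We identify $a\in\Sigma$ with the constant column $(a,\dots,a)$, so that $\Sigma\subseteq\Gamma_t$ and $\Gamma_1=\Sigma$.

**Definition 4.** The *stack* $\langle u_1,\dots,u_t\rangle\in\Gamma_t^*$ of $t$ words of equal length is the word whose $j$-th letter is the column of their $j$-th letters.

If the $u_i$ have a common length, and so have the $v_i$, then
$$\langle u_1v_1,\dots,u_tv_t\rangle=\langle u_1,\dots,u_t\rangle\,\langle v_1,\dots,v_t\rangle .$$
Applying this to the successive symbols of a pattern gives:

**Proposition 2.** Let $h_1,\dots,h_t$ have the same layout $(\pi,\ell)$, and put $H_t(x)=\langle h_1(x),\dots,h_t(x)\rangle$. Then
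$$H_t(\pi)=\langle h_1(\pi),\dots,h_t(\pi)\rangle .$$

Several examples with one layout thus form a single example over a larger alphabet, and that example can be computed without knowing the substitutions.

## 5 Free hulls, stacks and patterns

Let $\Gamma$ be an alphabet. A set $C\subseteq\Gamma^+$ is a *code* when each word of $C^*$ has exactly one factorisation over $C$. A submonoid $M$ of $\Gamma^*$ is *free* when $M=C^*$ for a code $C$. This code is unique and is called the *basis* of $M$. It consists of the nonempty words of $M$ that are not products of two nonempty words of $M$.

We need two classical results, both proved in [15, Section 1.2].

**Theorem 1 (Schützenberger).** A submonoid $M$ of $\Gamma^*$ is free if and only if, for all words $u,v,w$, the condition $u,v,uw,wv\in M$ implies $w\in M$.

This condition is preserved by intersections. Every set $Z\subseteq\Gamma^*$ therefore lies in a smallest free submonoid, its *free hull*. The condition is also preserved by inverse images under morphisms: if $u,v,uw,wv\in p^{-1}(M)$, then $p(u)$, $p(v)$, $p(u)p(w)$ and $p(w)p(v)$ lie in $M$, so $p(w)\in M$. Hence $p^{-1}(M)$ is free whenever $M$ is.

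**Theorem 2 (defect theorem [3, 15]).** Let $Z\subseteq\Gamma^+$ be finite, and let $C$ be the basis of its free hull. If $Z$ is a code, then $C=Z$. Otherwise $|C|<|Z|$.

Let $h_1,h_2,\dots$ be substitutions with the same layout $(\pi,\ell)$. Put $w_i=h_i(\pi)$ and $W_t=\langle w_1,\dots,w_t\rangle=H_t(\pi)$. Let $M_t\subseteq\Gamma_t^*$ be the free hull of
$$\Sigma\cup\{H_t(x)\mid x\in\operatorname{var}(\pi)\}.$$
The letters of $\Sigma$ lie in $M_t$ and have length one, so they belong to its basis. Write this basis as a disjoint union $\Sigma\cup B_t$.

**Definition 5.** The *rank* of $h_1,\dots,h_t$ is $r_t=|B_t|$. Name the elements of $B_t$ with distinct variables $z_1,\dots,z_{r_t}$, and let
$$\lambda_t:M_t\to(\Sigma\cup\{z_1,\dots,z_{r_t}\})^*$$
be the isomorphism that fixes $\Sigma$ and sends each element of $B_t$ to its name. Put $g_t(x)=\lambda_t(H_t(x))$. The *hull pattern* of $h_1,\dots,h_t$ is
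$$\rho_t=\lambda_t(W_t)=g_t(\pi).$$

For $t=1$ we have $M_1=\Sigma^*$, so $r_1=0$ and $\rho_1=w_1$.

**Proposition 3.**

1. $r_t\le k$.
2. Every element of $B_t$ is a factor of $W_t$, and its name occurs in $\rho_t$.
3. If $\tau$ is a substitution for $\rho_t$, then $\tau\circ g_t$ is a substitution for $\pi$. Hence $L(\rho_t)\subseteq L(\pi)$.

*Proof.* Theorem 2 gives $|\Sigma|+r_t\le|\Sigma|+k$, which is the first point.

Suppose that some $b\in B_t$ is used in the factorisation of no $H_t(x)$. Removing $b$ from the basis leaves a code. This code generates a smaller free submonoid that still contains $\Sigma$ and all the $H_t(x)$, contradicting the minimality of $M_t$. So $b$ is used in the factorisation of some $H_t(x)$. As $x$ occurs in $\pi$, it is used in that of $W_t$ too.

Finally, each $g_t(x)$ is a nonempty factor of $\rho_t$. Hence $\tau(g_t(x))\in\Sigma^+$, and $\tau(\rho_t)=(\tau\circ g_t)(\pi)$. ∎

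## 6 An elimination algorithm for learning unions of patterns

The usual way to generalise words of equal length is to give a variable to each distinct non-constant column of their stack. This is Plotkin's anti-unification [18], which Lange and Wiehagen [13] apply to the shortest examples. It is safe when the words share a layout, but it is too slow for our purpose. For the pattern $x$ and the examples $a^ib\,a^{n-1-i}$, it keeps changing until all $n$ of them have been seen. Since the learner cannot tell which examples share a layout, it would have to try groups of up to $n$ examples, and there are too many such groups.

The hull pattern gives a variable to a whole block of columns. We shall see in Section 7 that groups of $k+1$ examples then suffice. The learner cannot compute $B_t$, which depends on the hidden substitutions. By Proposition 3, however, it can try every possibility.

**Definition 6 (candidates).** Let $w_1,\dots,w_t$ be words of equal length, with stack $W$. Consider each set $B$ of at most $k$ nonempty factors of $W$ such that $B\cap\Sigma=\emptyset$ and $W\in(\Sigma\cup B)^*$. Choose one factorisation of $W$ over $\Sigma\cup B$, and replace the elements of $B$ in it with distinct variables. The patterns so obtained form the set $\operatorname{Cand}(w_1,\dots,w_t)$.

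For a list of words $D$ and a word $w$, let $\operatorname{New}(D,w)$ be the union of the sets $\operatorname{Cand}(u_1,\dots,u_j,w)$, where $0\le j\le k$ and $u_1,\dots,u_j$ is a subsequence of $D$ made of words of length $|w|$.

Given $B$, dynamic programming over the prefixes of $W$ finds a factorisation, or shows that there is none, in time polynomial in $n$ and $k$.

Let $e_1,e_2,\dots$ list the patterns over $\Sigma$ and $k$ fixed variables, by length and then lexicographically. This list serves only to ensure termination when the examples grow longer and longer.

**Definition 7 (the elimination algorithm).** The learner keeps a list of words $D$ and a set of patterns $\mathcal H$, both initially empty. Its hypothesis is $L(\mathcal H)$.

- On the $j$-th false negative $w$, it adds the patterns of $\operatorname{New}(D,w)$ and the pattern $e_j$ to $\mathcal H$. It then appends $w$ to $D$.
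- On a false positive $w$, it deletes from $\mathcal H$ every pattern whose language contains $w$.
- After a correct prediction it changes nothing.

To illustrate, take $\pi=x\,a\,y\,b\,x\,y$ and three examples with $|h_i(x)|=2$ and $|h_i(y)|=3$. The learner sees only the last column of the table, without the spaces.

| $i$ | $h_i(x)$ | $h_i(y)$ | $w_i$ |
|---|---|---|---|
| 1 | `aa` | `aab` | `aa a aab b aa aab` |
| 2 | `bb` | `bbb` | `bb a bbb b bb bbb` |
| 3 | `ab` | `baa` | `ab a baa b ab baa` |

Write $c$ for the column $(a,b)$. Then $H_2(x)=cc$, $H_2(y)=ccb$ and $W_2=cc\,a\,ccb\,b\,cc\,ccb$. The free hull has basis $\{a,b,cc\}$. The rank is 1, and the choice $B=\{cc\}$ produces
$$\rho_2=z\,a\,z\,b\,b\,z\,z\,b .$$
Both examples satisfy $y=xb$, and $\rho_2$ is the specialisation of $\pi$ to that dependence.

The word $w_3$ is not in $L(\rho_2)$. With the columns $d=(a,b,a)$, $e=(a,b,b)$ and $f=(b,b,a)$, we get $W_3=de\,a\,edf\,b\,de\,edf$. The set $\{a,b,de,edf\}$ is a code, so the rank rises to 2. The choice $B=\{de,edf\}$ produces $\rho_3=\pi$.

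Other choices of $B$ produce wrong patterns. For instance, $B=\{W_2\}$ gives the pattern $z$. Such patterns are deleted as soon as they cause a false positive.

## 7 Convergence of the learning algorithm

We show that a canonical hypothesis always stays below the target, and that chains of such hypotheses are bounded. This proof scheme is used for the unification-based learners of categorial grammars [6, 9, 5], where each example comes with its structure. Here the structure is hidden, and the length of the chains becomes the exponent of the running time. We therefore need a bound that does not depend on the size of the target.

We use the following notation.

- $H_t$, $W_t$, $M_t$, $B_t$, $r_t$, $\lambda_t$, $g_t$ and $\rho_t$ are as in Section 5. They depend only on $\pi$ and $h_1,\dots,h_t$.
- A sequence $h_1,\dots,h_m$ of substitutions with one layout is *progressive* when, for each $t<m$, there is no substitution $\tau$ for $\rho_t$ with $h_{t+1}=\tau\circ g_t$. This holds in particular when $h_{t+1}(\pi)\notin L(\rho_t)$ for each $t<m$.
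- $S=sn^k$ bounds the number of layouts, and $P=(k+1)S$.

**Proposition 4.** We have $r_t\le r_{t+1}$. If $r_t=r_{t+1}$, then $h_{t+1}=\tau\circ g_t$ for some substitution $\tau$ for $\rho_t$.

*Proof.* Let $p:\Gamma_{t+1}^*\to\Gamma_t^*$ delete the last row, and let $q:\Gamma_{t+1}^*\to\Sigma^*$ keep only the last row. Both are morphisms that preserve length and fix $\Sigma$. For each $x\in\operatorname{var}(\pi)$,
$$p(H_{t+1}(x))=H_t(x),\qquad q(H_{t+1}(x))=h_{t+1}(x).$$
Put $Z=\Sigma\cup p(B_{t+1})$, a finite set of nonempty words, and let $N$ be its free hull. We prove that $N=M_t$ by two inclusions.

1. The submonoid $p^{-1}(M_t)$ is free, and it contains $\Sigma$ and every $H_{t+1}(x)$. It therefore contains $M_{t+1}$. Thus $Z\subseteq M_t$, and so $N\subseteq M_t$.
2. Every $H_{t+1}(x)$ lies in $(\Sigma\cup B_{t+1})^*$. Applying $p$ gives $H_t(x)\in Z^*\subseteq N$. As $N$ is free and contains $\Sigma$, we get $M_t\subseteq N$.

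Theorem 2, applied to $Z$, now gives
$$|\Sigma|+r_t\;\le\;|Z|\;\le\;|\Sigma|+r_{t+1}.$$

Suppose that $r_t=r_{t+1}$, so that both inequalities are equalities. By Theorem 2, the first equality forces $Z$ to be the basis $\Sigma\cup B_t$ of $M_t$. The second says that $p$ is injective on $\Sigma\cup B_{t+1}$. Thus $p$ maps the basis of $M_{t+1}$ bijectively onto the basis of $M_t$, and it restricts to an isomorphism from $M_{t+1}$ onto $M_t$.

Let $\iota$ be the inverse of this isomorphism. It fixes $\Sigma$, preserves length, and sends $H_t(x)$ to $H_{t+1}(x)$. Put $\tau=q\circ\iota\circ\lambda_t^{-1}$. This morphism fixes $\Sigma$ and sends each $z_i$ to a nonempty word over $\Sigma$, so it is a substitution for $\rho_t$. Finally,
$$\tau(g_t(x))=q(\iota(H_t(x)))=q(H_{t+1}(x))=h_{t+1}(x).\qquad∎$$

**Proposition 5.** A progressive sequence has at most $k+1$ terms.

*Proof.* By Propositions 3 and 4, its ranks satisfy $0=r_1<r_2<\dots<r_m\le k$. ∎

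**Proposition 6.** The hull pattern $\rho_t$ belongs to $\operatorname{Cand}(w_1,\dots,w_t)$.

*Proof.* By Proposition 3, $B_t$ is one of the sets $B$ of Definition 6. Since $\Sigma\cup B_t$ is a code, $W_t$ has only one factorisation over it. That factorisation yields $\rho_t$. ∎

**Proposition 7.** If $|w|\le n$, then $|\operatorname{New}(D,w)|\le(|D|+1)^k\,n^{2k}$.

*Proof.* A set with $m$ elements has at most $(m+1)^k$ subsets of size at most $k$. So there are at most $(|D|+1)^k$ subsequences to consider. A stack of length at most $n$ has at most $n(n+1)/2\le n^2-1$ nonempty factors, hence at most $n^{2k}$ sets $B$. ∎

**Proposition 8.** On words of length at most $n$, the elimination algorithm makes at most $P$ false negatives.

*Proof.* For each false negative $w$, choose $\pi\in\Pi$ and a substitution $h$ with $w=h(\pi)$, and assign $h$ to its layout. Fix a layout $(\pi,\ell)$. Let $h_1,h_2,\dots$ be the substitutions assigned to it, in order of arrival.

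We prove by induction on $t$ that $h_1,\dots,h_t$ is progressive, and that $\rho_t$ stays in $\mathcal H$ from the end of the round of $w_t$ onwards.

A sequence with one term is progressive. If $t>1$, then $\rho_{t-1}\in\mathcal H$ when $w_t$ arrives. Since $w_t$ is rejected, $w_t\notin L(\rho_{t-1})$, so the sequence is still progressive. In both cases $t\le k+1$, by Proposition 5.

The words $w_1,\dots,w_{t-1}$ thus form a subsequence of $D$ with at most $k$ terms, all of length $|w_t|$. By Proposition 6, $\rho_t$ is added to $\mathcal H$. By Proposition 3, $L(\rho_t)\subseteq L(\Pi)$, so $\rho_t$ is never deleted. This completes the induction.

Each layout therefore receives at most $k+1$ false negatives, and Proposition 1 gives the bound. ∎

**Theorem 3.** Let the target be a union of at most $s$ $k$-variable pattern languages.

1. On any sequence of words of length at most $n$, the elimination algorithm makes at most
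$$2P+P^{k+1}n^{2k},\qquad\text{where }P=(k+1)sn^k,$$
mistakes. This number and the time per round are both $(sn)^{O(k^2)}$.
2. On any infinite sequence of words, of bounded length or not, it makes finitely many mistakes.

Consequently, for each $k$, the class $\mathcal U_k$ is exactly learnable from equivalence queries with hypotheses in $\mathcal U_k$, in time polynomial in $s$ and in the length of the longest counterexample.

*Proof.* There are at most $P$ false negatives. Each occurs when $|D|\le P-1$, so by Proposition 7 it adds at most $P^kn^{2k}+1$ patterns. Each false positive deletes at least one pattern. Hence there are at most $P(P^kn^{2k}+1)$ false positives, which gives the stated bound.

Since $k+1\le n^k$, we have $P\le sn^{2k}$. A round tests $w$ against each pattern of $\mathcal H$, solves at most $P^kn^{2k}$ factorisation problems, and writes at most one pattern $e_j$ with $j\le P$. This takes time $(sn)^{O(k^2)}$.

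For the second point, suppose that there are infinitely many mistakes. The set $\mathcal H$ is always finite, and each false positive shrinks it, so there are infinitely many false negatives. Then every $e_j$ is eventually added, and in particular every pattern of $\Pi$. The patterns of $\Pi$ are never deleted. Once they are all present, no false negative can occur, which is a contradiction.

Each counterexample to an equivalence query is a mistake. The dialogue therefore ends by the second point, and its cost is bounded by the first. ∎

## 8 Learning from random, noisy or constrained examples

### 8.1 Arbitrary distributions

**Corollary 1.** For each $k$, the class $\mathcal U_k$ is PAC learnable under every distribution, with hypotheses in $\mathcal U_k$, in time polynomial in $s$, $n$, $1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* We use Angluin's conversion [2]. Test the $i$-th hypothesis on $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ fresh examples. Output it if it is right on all of them. Otherwise pass one misclassified example to the elimination algorithm.

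By Theorem 3, only polynomially many tests fail. If the $i$-th hypothesis has error greater than $\varepsilon$, it passes its test with probability at most $\delta2^{-i}$. These probabilities sum to at most $\delta$. ∎

Kearns and Pitt have separate sources of positive and negative examples. Choosing between the two by a fair coin, and running Corollary 1 with accuracy $\varepsilon/2$, gives error at most $\varepsilon$ on each. We thus recover their theorem on $k$-variable patterns, with the same kind of hypotheses and without the product assumption.

### 8.2 Fewer mistakes, and wrong labels

The elimination algorithm may pay one mistake for each wrong candidate. Multiplicative updates avoid this, as in Littlestone's Winnow [14], which Goldman and Kwek [8] also use. Our candidates appear as the examples arrive, like the attributes in Blum's model [4].

**Definition 8 (the weighted algorithm).** The learner keeps a list of words $D$ and a list of *entries*, both initially empty. An entry is a pattern with a positive weight, and a pattern may have several entries. The learner accepts $w$ when the entries whose language contains $w$ have total weight at least 1.

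- On a mistake with a positive label, called a *promotion*, it doubles the weights of these entries. It then creates an entry of weight $1/|\operatorname{New}(D,w)|$ for each pattern of $\operatorname{New}(D,w)$, and appends $w$ to $D$.
- On a mistake with a negative label, called a *demotion*, it halves the weights of these entries.

The set $\operatorname{New}(D,w)$ is never empty, since it contains $w$.

**Theorem 4.** Suppose that the words have length at most $n$, and that in all but $E$ rounds the label agrees with a union $L(\Pi)$ of at most $s$ $k$-variable pattern languages. Then the weighted algorithm makes
$$O\big(sn^k\,(k^3\log(sn)+E)\big)$$
mistakes. For fixed $k$, its time per round is polynomial in $s$, $n$ and $E$.

*Proof.* Consider a finite run with $F$ promotions. The total weight starts at 0. It rises by less than 2 in a promotion and falls by at least $1/2$ in a demotion. Hence there are at most $4F$ demotions, and it suffices to bound $F$. We may assume $F\ge1$. By Proposition 7, every entry is created with weight at least $1/K$, where $K=F^kn^{2k}$.

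Assign each correctly labelled promotion to a layout, with a substitution, as in Proposition 8. Fix a layout and go through its promotions in order. We maintain a progressive sequence $h_1,\dots,h_t$, initially empty. Once $t\ge1$, we also maintain a distinguished entry with pattern $\rho_t$, the *guard* of the layout. Let $w=h(\pi)$ be the next promotion.

- If $t=0$ or $w\notin L(\rho_t)$, append $h$ to the sequence. It remains progressive, so this case occurs at most $k+1$ times. By Proposition 6, an entry with pattern $\rho_{t+1}$ is created in this round. It becomes the guard.
- Otherwise the guard accepts $w$. Since the learner rejected $w$, the weight of the guard was less than 1. This weight is now doubled.

Suppose that the second case occurs $d\ge1$ times while a given entry is the guard, and that this entry is halved $e$ times during that period. Just before the last of these $d$ doublings, its weight is at least $2^{d-1-e}/K$ and less than 1. Thus $d\le1+e+\log K$.

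Since $L(\rho_t)\subseteq L(\Pi)$, a guard is halved only in wrongly labelled rounds. The guards of a layout serve during disjoint periods, so their values of $e$ sum to at most $E$. The layout therefore receives at most $(k+1)(2+\log K)+E$ promotions. Summing over layouts and adding the wrongly labelled promotions, we get
$$F\le A+\alpha\log F,$$
where
$$A=2SE+2(k+1)S(1+k\log n),\qquad \alpha=k(k+1)S .$$

The inequality $\log y\le y$, with $y=F/(2\alpha)$, gives $\alpha\log F\le F/2+\alpha\log(2\alpha)$. Hence $F\le2A+2\alpha\log(2\alpha)$. Since $\log(2\alpha)=O(k\log(sn))$, this is the required bound.

There are at most $FK$ entries. Their weights are rationals with $O(F+\log K)$ bits, which gives the bound on time. ∎

The dependence on $s$ is optimal up to the logarithm. Indeed, every subset of a set of $s$ words is a union of at most $s$ patterns without variables. An adversary can therefore force $\min(s,|\Sigma|^n)$ mistakes on any deterministic learner.

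### 8.3 Side conditions on the variables

Typed patterns [11] and relational patterns [7] restrict the substitutions. One may require that $h(x)$ belong to a given language, that $h(x)$ and $h(y)$ have equal length, or that one be the reversal of the other. Proposition 4 recovers the substitution $h_{t+1}$ itself, so it applies to such conditions too.

Let $\mathcal R$ be a finite list of predicates on words, known to the learner. Each has arity at most $k$, and all are computable within a common polynomial time bound. A *constrained pattern* is a pair $(\pi,R)$, where $\operatorname{var}(\pi)=\{x_1,\dots,x_j\}$ and $R\in\mathcal R$ has arity $j$. Its language is
$$\{h(\pi)\mid R(h(x_1),\dots,h(x_j))\}.$$

**Theorem 5.** For each $k$, unions of $s$ constrained patterns are learnable on-line, with mistake bound and time per round polynomial in $s$, $n$ and $|\mathcal R|$.

*Proof.* Run the elimination algorithm without the list $e_1,e_2,\dots$, and replace each candidate $\rho$ with all the tuples $(\rho,R,\gamma_1,\dots,\gamma_j)$, where $R\in\mathcal R$ has arity $j$ and the $\gamma_i$ are nonempty factors of $\rho$. The language of such a tuple is
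$$\{\tau(\rho)\mid R(\tau(\gamma_1),\dots,\tau(\gamma_j))\}.$$
This multiplies the number of candidates by at most $|\mathcal R|\,n^{2k}$. Membership is still decided by trying all lengths for the variables of $\rho$.

Repeat the proof of Proposition 8 for each constrained pattern $(\pi,R)$ of the target and each layout of $\pi$. Choose substitutions that satisfy $R$, and use the tuple $T_t=(\rho_t,R,g_t(x_1),\dots,g_t(x_j))$ in place of $\rho_t$. That proof needs three facts.

- $T_t$ is generated whenever $\rho_t$ is, because the $g_t(x_i)$ are nonempty factors of $\rho_t$.
- $T_t$ is never deleted. Each of its words is $(\tau\circ g_t)(\pi)$ for a substitution $\tau\circ g_t$ that satisfies $R$.
- If $T_t$ rejects $h_{t+1}(\pi)$, then $h_{t+1}$ is not of the form $\tau\circ g_t$, because $h_{t+1}$ satisfies $R$.

So there are again at most $P$ false negatives. The false positives and the time are bounded as in Theorem 3. ∎

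## 9 Two limits of efficient learning

### 9.1 Single patterns as hypotheses

Our hypotheses are unions even when the target is one pattern. A polynomial mistake bound cannot be achieved with single patterns, already for $k=1$.

**Proposition 9.** Let $\Sigma$ contain distinct letters $a$ and $b$. Consider a deterministic on-line learner whose hypothesis is always the language $L(\rho)$ of a single pattern. For each $m\ge1$, it can be forced to make $2^{m-1}-1$ mistakes, on words of length at most $3m$, with a one-variable target of length $2m$.

*Proof.* Let $\mathcal F$ be the set of patterns with $m$ letters $a$ and $m$ occurrences of $x$, and no other symbols, that begin with $x$. It has $\binom{2m-1}{m-1}\ge2^{m-1}$ members. All of them generate $a^{2m}$ and $a^{3m}$.

A word $w\notin a^*$ is generated by at most one member. Indeed, if $w=h(\pi)$, then $h(x)$ is the prefix $u$ of $w$ of length $(|w|-m)/m$, and $u\notin a^*$. The set $\{a,u\}$ is a code by Theorem 2, since $a$ and $u$ are not powers of one word. So $w$ determines $\pi$.

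Given the hypothesis $\rho$, the adversary proceeds as follows.

- If $a^{2m}\notin L(\rho)$, it presents $a^{2m}$ as a positive example.
- If $\rho=a^{2m}$, it presents $a^{3m}$ as a positive example.
- Otherwise $\rho$ contains a variable and has length at most $2m$. The adversary substitutes $b$ for all its variables and presents the result as a negative example.

Each round is a mistake and excludes at most one member of $\mathcal F$. After $2^{m-1}-1$ rounds, some member is still consistent with all the labels. ∎

### 9.2 The degree of the polynomial

The next proposition adapts Schapire's argument [19] to the parameter $k$. Its conclusion would place the class W[1] in non-uniform FPT, which is believed to be false.

**Proposition 10.** Let $\Sigma=\{a,c,d,e,\#\}$. Suppose that a deterministic on-line learner for single $k$-variable patterns has mistake bound and time per round at most $f(k)\,n^{C}$, with $C$ independent of $k$. Then one can decide whether a graph with $m$ vertices has a clique of size $q$ in time $f'(q)\,m^{O(1)}$, for some function $f'$, given advice that depends only on $q$ and $m$.

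*Proof.* For $q\ge2$, consider the following pattern with $k=q^2+2q$ variables:
$$\pi_q=\prod_{i=1}^q\big(y_i\,c\,x_i\,c\,z_i\,\#\big)\ \prod_{1\le i<j\le q}\big(y_{ij}\,d\,x_i\,e\,x_j\,d\,z_{ij}\,\#\big).$$
For a graph $G$ without loops on $\{1,\dots,m\}$, put
$$U=c\Big(\prod_{v=1}^m c\,a^v\Big)cc,\qquad V=d\Big(\prod_{(u,v)}d\,a^u\,e\,a^v\Big)dd,\qquad w_G=(U\#)^q\,(V\#)^{q(q-1)/2},$$
where $(u,v)$ ranges over the ordered pairs of adjacent vertices.

Suppose that $w_G=h(\pi_q)$. The word and the pattern contain equally many letters $\#$, so their blocks correspond. Each $h(x_i)$ is a factor of both $U$ and $V$, hence equals $a^{v_i}$ for some $v_i\ge1$. For $i<j$, the word $d\,a^{v_i}e\,a^{v_j}d$ is a factor of $V$. Thus $v_1,\dots,v_q$ is a clique. Conversely, a clique yields such a substitution, and the outer letters of $U$ and $V$ keep the images of the other variables nonempty.

All the words $w_G$ have length at most some $n=O(q^2m^3)$. Run the learner with target $\pi_q$, presenting a misclassified word of length at most $n$ for as long as there is one. After at most $f(k)\,n^C$ rounds, its hypothesis is right on all words of length at most $n$. Take this labelled sequence as the advice. To decide a graph $G$, replay the sequence and ask for the prediction on $w_G$. ∎

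## 10 Conclusion and possible extensions

Bounding the number of variables is enough to make pattern languages, and arbitrary finite unions of them, learnable in polynomial time. No assumption is needed on the distribution of the examples, on the number of occurrences of the variables, or on the lengths of the substitutions.

The main weakness of the algorithm is its exponent. Proposition 10 indicates that the exponent has to grow with $k$, but it does not explain the square in $(sn)^{O(k^2)}$. The square comes from trying all groups of $k+1$ stored examples. We do not know whether time $(sn)^{O(k)}$ is possible.

A second question concerns the form of the hypotheses. Proposition 9 does not exclude a PAC learner that outputs a single pattern when the target is a single pattern. Nor do we settle the related problem, which goes back to Angluin [1], of finding in polynomial time a longest $k$-variable pattern that generates a given sample. Both seem to require combining examples with different layouts. Such examples cannot be stacked, so some replacement for the defect theorem would be needed.
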